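# The Price of Coherence in Low-Rank-Plus-Sparse Estimation under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Incoherence is assumed in low-rank-plus-sparse models so that the two components can be told apart, but many applications need only their sum. We ask what incoherence is worth for estimating the sum when the noise is arbitrary, subject to bounds on its spectral and entrywise norms. For every fixed rank we determine the minimax error up to constants, for all dimensions $p$, sparsity levels $s$, incoherence parameters $\mu\ge2$ and noise levels. Its worst-case ratio to the deterministic rate of Chai and Fan is of order $\log R/\log\log R$ when $R\asymp\min\{\mu,\ \mu s/p,\ p^2/s\}$ is large, and is bounded when $R$ is bounded. Least squares attains the minimax error. For growing rank $r$ we show that it loses at most a further factor $r$, and that every estimator can lose $r^{0.23}$. The upper bounds rest on a decomposition lemma: every matrix that is rank $r$ plus $s$-sparse, with $s\ge r$, can be rewritten without cancellation as rank $(k+1)r$ plus $O(rs(s/r)^{1/k})$-sparse. For each fixed $k$, the exponents of both $r$ and $s$ are optimal. As an application, we estimate structured Markov chains without incoherence.

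## 1 Introduction

Suppose that we observe $Y=\Theta^\star+W\in\mathbb R^{p\times p}$, where $\Theta^\star=L^\star+S^\star$, the matrix $L^\star$ has rank at most $r$, and $S^\star$ has at most $s$ nonzero entries. Chai and Fan (2024) gave a guarantee for this model that allows any dependence among the entries of $W$. If $L^\star$ is $\mu$-incoherent and $s\lesssim p/(\mu r^3)$, their constrained least-squares estimator recovers both components with squared Frobenius error of order at most
$$r\|W\|^2+s\|W\|_{\max}^2. \tag{1}$$

Some such assumption is needed to recover the components, because a matrix can be both sparse and of low rank. In their motivating example, however, $\Theta^\star$ is the frequency matrix of a Markov chain. All decompositions of $\Theta^\star$ describe the same chain, so the ambiguity does no harm there. This suggests a question that, to our knowledge, has not been studied:

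*If only the sum is to be estimated, does the rate (1) hold without incoherence? If not, how much is lost?*

The rate (1) is attainable for a purely low-rank matrix and for a purely sparse matrix, with no incoherence in either case. Nevertheless, it fails for their sum, already at rank one. Consider noise with $\|W\|^2\le p$ and $\|W\|_{\max}\le1$, which are the orders for a random sign matrix. Without incoherence, the minimax error is of order $p$ when $s\le p^{0.99}$, as (1) predicts. When $s\asymp p$, it is of order $p\log p/\log\log p$.

The obstacle is cancellation: a very large low-rank matrix and a very large sparse matrix can have a small sum. Chai and Fan exclude this by a separation lemma. We allow it, and show that the same matrix always has a second decomposition, with somewhat larger rank and sparsity, whose parts are not much larger than their sum. The trade-off between the extra rank and the extra sparsity determines the minimax error.

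The paper makes three contributions. First, for fixed rank we find the minimax error over the whole range from incoherent to unrestricted matrices, with no restriction on $s$ (Theorems 2.2 and 2.5). Second, we prove the decomposition lemma and its optimality (Lemma 2.3 and Proposition D.3). These results also quantify how far the set of low-rank-plus-sparse matrices is from being closed. Third, we show that for growing rank the loss is polynomial in $r$ (Theorem 2.7). We do not determine that exponent exactly.

### 1.1 Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_0$ denote the spectral (or Euclidean) norm, the Frobenius norm, the largest absolute entry and the number of nonzero entries. A set in a subscript denotes restriction to that set. The vector or matrix of ones is $\mathbf 1$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. The *leverage* of a subspace is the least $\nu$ such that $u_i^2\le\nu\|u\|^2$ for all its vectors $u$ and all coordinates $i$.

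### 1.2 Outline

Section 2 states the general results, Section 3 treats Markov chains, and Section 4 concludes. Related work and all proofs follow in the supplementary material.

## 2 Low-rank-plus-sparse matrix estimation

Fix integers $r\ge1$ and $1\le s\le p^2$, and a number $1/p\le\nu\le1$. Let $\mathcal M=\mathcal M(r,s,\nu)$ be the set of $p\times p$ matrices $L+S$ such that $\operatorname{rank}L\le r$, $\|S\|_0\le s$, and the row and column spaces of $L$ have leverage at most $\nu$. The usual $\mu$-incoherence corresponds to $\nu=\mu r/p$. The choice $\nu=1$ imposes no incoherence.

Let $\mathcal D$ be the closure of $\{\Theta_1-\Theta_2:\Theta_1,\Theta_2\in\mathcal M\}$. We observe
$$Y=\mathfrak X(\Theta^\star)+W,\qquad \Theta^\star\in\mathcal M,$$
where $\mathfrak X$ is a linear map with adjoint $\mathfrak X^*$.

**Assumption 2.1.** There is $\kappa>0$ such that $\|\mathfrak X(\Delta)\|_F^2\ge\kappa\|\Delta\|_F^2$ for all $\Delta\in\mathcal D$.

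This holds with $\kappa=1$ for denoising, and with $\kappa=\sigma_{\min}^2(X)$ for multitask regression with a design $X$ of full column rank. Since $\mathcal M$ need not be closed, we define least squares over its closure:
$$\widehat\Theta\in\arg\min_{\Theta\in\overline{\mathcal M}}\|Y-\mathfrak X(\Theta)\|_F^2. \tag{2}$$
Assumption 2.1 makes the objective coercive on $\overline{\mathcal M}$, so a minimizer exists.

### 2.1 Results on low-rank-plus-sparse matrix estimation

Define
$$R=\max\Big\{1,\ \min\Big\{\nu s,\ \nu p,\ \frac{p^2}{s}\Big\}\Big\},\qquad
\Psi(\varepsilon,\delta)=\min\Big\{p\varepsilon^2,\ \min_{k=1,2,\dots}\big(k\varepsilon^2+sR^{1/k}\delta^2\big)\Big\}.$$

**Theorem 2.2.** *Under Assumption 2.1, for every $W$,*
$$\|\widehat\Theta-\Theta^\star\|_F^2\le \frac{Cr}{\kappa^2}\,\Psi\big(\|\mathfrak X^*(W)\|,\ \|\mathfrak X^*(W)\|_{\max}\big).$$
*If $\nu s\le1/16$, the error is also at most $C\kappa^{-2}\big(r\|\mathfrak X^*(W)\|^2+s\|\mathfrak X^*(W)\|_{\max}^2\big)$.*

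**Remark 1.** The bound does not involve the magnitude of $L^\star$ or $S^\star$. Its second part recovers (1) for the sum whenever $s\le p/(16\mu r)$. Since $R\le s$, its first part gives error $O(r\|W\|^2/\gamma)$ for denoising without incoherence whenever $s^{1+\gamma}\le\|W\|^2/\|W\|_{\max}^2$, for $0<\gamma\le1$.

The proof depends on the following key lemma.

**Lemma 2.3 (Decomposition without cancellation).** *Let $\Delta=L+S\in\mathbb R^{p\times p}$, with $\operatorname{rank}L\le r$ and $\|S\|_0\le s$ for any integers $r,s\ge1$. Put $Q=\max\{1,\min\{s,p^2/s\}/r\}$. For every integer $k\ge1$ we can write $\Delta=A+B$ with*
$$\operatorname{rank}A\le(k+1)r,\qquad \|B\|_0\le 9rsQ^{1/k},\qquad \|A\|_F\le\|\Delta\|_F.$$

The next version makes use of whatever incoherence is present.

**Lemma 2.4.** *For every $\Delta\in\mathcal D$ and every integer $k\ge1$ we can write $\Delta=A+B$ with*
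$$\operatorname{rank}A\le6kr,\qquad \|B\|_0\le288\,rsR^{1/k},\qquad \|A\|_F\le\sqrt2\,\|\Delta\|_F.$$
*If $\nu s\le1/16$, the first two bounds can be replaced by $2r$ and $2s$.*

For the lower bounds, take $\mathfrak X$ to be the identity and define the deterministic minimax error
$$\mathcal E(\varepsilon,\delta)=\inf_{f}\ \sup_{\Theta\in\mathcal M,\ \|W\|\le\varepsilon,\ \|W\|_{\max}\le\delta}\|f(\Theta+W)-\Theta\|_F^2.$$
The infimum is over all functions $f$, which may depend on every parameter. Since $\|W\|_{\max}\le\|W\|\le p\|W\|_{\max}$, it suffices to consider $0<\delta\le\varepsilon\le p\delta$.

**Theorem 2.5.** *If $\nu\ge2/p$ and $0<\delta\le\varepsilon\le p\delta$, then*
$$c\,\Psi(\varepsilon,\delta)\le\mathcal E(\varepsilon,\delta)\le Cr\,\Psi(\varepsilon,\delta).$$
*Thus, for fixed rank, the estimator (2) is minimax optimal up to constants at all noise levels simultaneously.*

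To compare this with (1), define the *price*
$$\Pi=\sup_{0<\delta\le\varepsilon\le p\delta}\frac{\mathcal E(\varepsilon,\delta)}{r\varepsilon^2+s\delta^2}.$$
Let $\Lambda(x)$ be the least positive integer $k$ with $k^k\ge x$. Then $\Lambda(x)\sim\log x/\log\log x$ as $x\to\infty$.

**Corollary 2.6.** *If $\nu\ge2/p$, then $c\Lambda(R)/r\le\Pi\le Cr\Lambda(R)$.*

For fixed rank, the rate (1) is therefore attainable for the sum exactly when $\min\{\mu,\ \mu s/p,\ p^2/s\}$ stays bounded. With no incoherence and $s\le p$, the price is of order $\log s/\log\log s$.

**Remark 2.** The hard matrices in the proof lie in $\overline{\mathcal M}(1,s,1)$. If one of them is the noise and $\Theta^\star=0$, least squares with $\nu=1$ returns the noise itself. So omitting the incoherence constraint from the estimator can cost a factor of order $\Lambda(s)$ for $s\le p$, even when the truth satisfies the constraint.

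When the rank grows, a second and larger loss appears.

**Theorem 2.7.** *Let $n\ge3$ be odd, and put $p=2^{n-1}$, $r=\sum_{j\le n/4}\binom nj$ and $s=pr$. For every $\nu\in[r/p,1]$ we have $\mathcal E(\sqrt p,1)=p^2$. Consequently $\Pi\ge r^{0.23}/4$.*

In this example $r=O(p^{0.82})$ and $s=O(p^{1.82})$, and one may take $\mu=1$. Even so, no estimator has smaller worst-case error than $Y$ itself.

**Remark 3.** Suppose that the denoising bound for $\nu=1$ could be improved to $C(kr\|W\|^2+r^\gamma sR^{1/k}\|W\|_{\max}^2)$ with $\gamma<1$. Take $\Theta^\star=0$, $k=\lceil\log_2p\rceil$, and let $W$ be any Hadamard matrix. It would follow that lowering its rank to $r\le cp/\log p$ requires changing at least $cp^2/r^\gamma$ entries. This would be a polynomial improvement of the rigidity bound $cp^2/r$ of Kashin and Razborov (1998), for all Hadamard matrices.

## 3 Markov transition matrix estimation

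Let $X_0,\dots,X_n$ be a stationary ergodic Markov chain on $\{1,\dots,p\}$, with transition matrix $P^\star$, stationary law $\pi$ and $\tfrac14$-mixing time $\tau_*\ge1$. Its frequency matrix is $F^\star=\operatorname{diag}(\pi)P^\star$. The empirical version is $\widetilde F=n^{-1}\sum_{t=1}^ne_{X_{t-1}}e_{X_t}^\top$.

Given $\alpha\ge1$, put $x=C_0\tau_*\log^2n/n$ for a large constant $C_0$. Let $\widehat F$ be any matrix in $\overline{\mathcal M}(r,s,1)$ with entries in $[0,\alpha/p^2]$ such that
$$\|\widehat F-\widetilde F\|\le\sqrt{\alpha x/p},\qquad \|\widehat F-\widetilde F\|_{\max}\le\sqrt{\alpha x}/p+x. \tag{3}$$

**Theorem 3.1.** *Suppose that $F^\star\in\mathcal M(r,s,1)$, $s\le p$, $\|F^\star\|_{\max}\le\alpha/p^2$, $n\ge3$ and $n\ge C\tau_*p\log^2n$. With probability at least $1-2/n$, the estimator exists and satisfies*
$$\|\widehat F-F^\star\|_F^2\lesssim\frac{\alpha r\tau_*\log^2n}{np}\ \min_{k\ge1}\Big(k+\frac{s^{1+1/k}}p\Big).$$

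The last factor is $O(1/\gamma)$ when $s\le p^{1-\gamma}$, and is always at most $2\Lambda(p)$. Up to logarithms, this is the rate $r/(np)$ that Chai and Fan obtain for bounded $\alpha$ and $\tau_*$. It now holds without incoherence and for all $s\le p$. The entrywise bound concerns only $F^\star$, and its two components may be arbitrarily large.

## 4 Conclusion

Under arbitrary noise, incoherence matters even when the components are of no interest. For fixed rank its exact worth is the factor $\Lambda(R)$, and least squares is optimal at every level of incoherence covered by Theorem 2.5. Two problems remain. For growing rank we have placed the exponent of $r$ in the price only between $0.23$ and $1$. Also, as in Chai and Fan, our estimators solve nonconvex problems, and we give no efficient algorithm for them.

---

# Supplementary Material

Appendix A discusses related work. Appendices B and C prove the theorems of Sections 2 and 3. Appendix D proves the decomposition lemmas and the optimality of Lemma 2.3.

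## A Related work

- **Noisy matrix recovery.** Chandrasekaran et al. (2011) and Hsu, Kakade and Zhang (2011) give deterministic conditions under which the components can be separated. Our treatment of the light block in Appendix D.4 uses their type of tangent-space estimate. Agarwal, Negahban and Wainwright (2012) replace incoherence by an entrywise bound on $L^\star$, at the cost of a term that does not vanish with the noise. Chen, Chai, Liu and Yan (2026) extend the approach of Chai and Fan to transfer learning, and retain its incoherence and sparsity conditions.

- **Closedness and rigidity.** Kumar et al. (2014) and Tanner, Thompson and Vary (2019) show that low-rank-plus-sparse matrices do not form a closed set. Their basic example is a two-step version of the staircase in Appendix B.2. Tanner and Vary (2023) bound the components by their sum under incoherence, which Lemma 2.3 does not require. Theorem 2.7 adapts the interpolation argument by which Alman and Williams (2017) proved that Walsh–Hadamard matrices are not rigid.

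- **Influential coordinates of a subspace.** The principle that few coordinates account for the coherence of a subspace appears in Cohen et al. (2015) and in Clarkson, Wang and Woodruff (2019). Lemma D.1 is a version of it with constant one. Its proof uses volumetric spanners (Hazan and Karnin, 2016), obtained by determinant maximization as in Bhaskara, Mahabadi and Vakilian (2023).

The table compares deterministic denoising bounds, with $\varepsilon=\|W\|$ and $\delta=\|W\|_{\max}$.

| | Target | Condition | Order of squared error |
|---|---|---|---|
| Agarwal et al. | components | $\lVert L^\star\rVert_{\max}\le a$ | $r\varepsilon^2+s\delta^2+sa^2$ |
| Chai and Fan | components | $s\lesssim p/(\mu r^3)$ | $r\varepsilon^2+s\delta^2$ |
| Theorem 2.2 | sum | none | $r\min_k(k\varepsilon^2+sR^{1/k}\delta^2)$ |

## B Main proofs in Section 2

### B.1 Proof of Theorem 2.2

Let $\Delta\in\mathcal D$ and take $A,B$ from Lemma 2.4. Then $\|B\|_F\le3\|\Delta\|_F$. For any matrix $\Xi$,
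$$|\langle\Xi,\Delta\rangle|\le\sqrt{\operatorname{rank}A}\,\|\Xi\|\,\|A\|_F+\sqrt{\|B\|_0}\,\|\Xi\|_{\max}\|B\|_F.$$
We also have $|\langle\Xi,\Delta\rangle|\le\sqrt p\,\|\Xi\|\|\Delta\|_F$. Minimizing over $k$ gives
$$\langle\Xi,\Delta\rangle^2\le Cr\,\Psi(\|\Xi\|,\|\Xi\|_{\max})\,\|\Delta\|_F^2. \tag{4}$$

Now let $\Delta=\widehat\Theta-\Theta^\star\in\mathcal D$. Comparing the objective at $\widehat\Theta$ and at $\Theta^\star$ yields
$$\kappa\|\Delta\|_F^2\le\|\mathfrak X(\Delta)\|_F^2\le2\langle\mathfrak X^*(W),\Delta\rangle.$$
The first claim follows from (4). The second follows in the same way from the last sentence of Lemma 2.4. ∎

### B.2 Proof of Theorem 2.5

The upper bound is Theorem 2.2. For the lower bound, rescale so that $\delta=1$, and put $D=\varepsilon^2\in[1,p^2]$.

Suppose that $\Theta_1,\Theta_2\in\mathcal M$ differ by at most $2\varepsilon$ in spectral norm and at most $2$ in each entry. Their midpoint is a possible observation under both, so $\mathcal E\ge\|\Theta_1-\Theta_2\|_F^2/4$. Passing to limits,
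$$\mathcal E\ge\tfrac14\|\Delta\|_F^2\quad\text{whenever }\ \Delta\in\mathcal D,\ \ \|\Delta\|^2\le D,\ \ \|\Delta\|_{\max}\le1. \tag{5}$$

*Step 1: two elementary bounds.* Taking $\Delta=(\varepsilon/p)\mathbf 1\mathbf 1^\top$ gives $\mathcal E\ge D/4$.

Next, let $h$ be the power of two with $h\le\min\{D,\max\{1,s/p\}\}<2h$. Then $h\le p$ and $h^2\le s$. Place $\min\{\lfloor p/h\rfloor,\lfloor s/h^2\rfloor\}$ Hadamard matrices of order $h$ along the diagonal. The result is $s$-sparse and has squared spectral norm $h\le D$. Its squared Frobenius norm is at least $\frac12\min\{ph,s\}\ge\frac14\min\{pD,s\}$. Hence
$$\mathcal E\gtrsim D+\min\{pD,s\}. \tag{6}$$

*Step 2: reduction to the main case.* Let $k$ be the least positive integer with $sR^{1/k}\le kD$. Then $\Psi\le2kD$, so (6) suffices if $k\le3$. Otherwise put $\rho=R^{1/(k-1)}$. The choice of $k$ gives
$$\frac sk\le D<\frac{s\rho}{k-1}. \tag{7}$$
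If $\rho<4$, then $\Psi\le\min\{pD,11s\}$ and (6) again suffices. We may therefore assume that $k\ge4$ and $\rho\ge4$. In particular, $R=\min\{\nu s,\nu p,p^2/s\}$.

*Step 3: block sizes.* Put $\ell=\lfloor k/4\rfloor$, $M=\lceil\rho\rceil+1\le\rho^2$ and $g=M^{\ell-1}$. Then
$$R/g\ge\rho^{k/2+1}\ge2^k\rho\ge\rho\max\{16,2k\}.$$
Let $a_0=\lceil1/\nu\rceil\le2/\nu$ and $N=\lfloor p/(2g)\rfloor$. Each of the three terms in $R$ supplies one inequality.

- From $R\le\nu p$ we get $a_0\le2p/R\le p/(2g)$. Thus $1\le a_0\le N$, and hence $N\ge p/(4g)$.
- From $R\le\nu s$ we get $a_0g\le2sg/R\le s/k\le D$.
- From $R\le p^2/s$ we get $N^2g\ge p^2/(16g)\ge sR/(16g)\ge s\rho>D$.

Move from $(a,b)=(a_0,1)$ to $(N,N)$ by increasing one coordinate by one at each step. The product $ab$ at most doubles in a step. So there are integers $a_0\le a\le N$ and $1\le b\le N$ with
$$D/2\le abg\le D.$$

*Step 4: the staircase.* For $0\le i,j<\ell$, choose disjoint row groups of sizes $aM^i$ and disjoint column groups of sizes $bM^{\ell-1-j}$. They fit because each family has total size at most $2Ng\le p$.

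For $t\ge1$, let $u$ equal $t^{-i}$ on row group $i$, and let $w$ equal $t^j$ on column group $j$. Both vectors vanish elsewhere. Block $(i,j)$ of $uw^\top$ consists of $abgM^{i-j}$ entries equal to $t^{j-i}$. Let $S_t$ be the part of $uw^\top$ in the blocks with $j>i$. By (7),
$$\|S_t\|_0\le\frac{\ell D}{M-1}\le\frac{(k-1)D}{\rho}\le s.$$

Set $z=3t^{\ell-1}\mathbf 1$. The span of $u$ has leverage at most $1/a\le\nu$. The spans of $z$ and of $w+z$ each have leverage at most $16/(9p)\le\nu$. Therefore
$$uw^\top-S_t=\big(u(w+z)^\top-S_t\big)-uz^\top\in\mathcal D.$$

As $t\to\infty$, the blocks with $j<i$ tend to zero. The limit $\Delta\in\mathcal D$ is block diagonal, with $\ell$ blocks of ones, each of area $abg$. Thus $\|\Delta\|_{\max}=1$ and $\|\Delta\|^2=abg\le D$, while
$$\|\Delta\|_F^2=\ell\,abg\ge kD/16\ge\Psi/32.$$
Inequality (5) completes the proof. ∎

### B.3 Proof of Corollary 2.6

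Write $\Lambda=\Lambda(R)$. Taking $k=\Lambda$ gives $\Psi\le\Lambda(\varepsilon^2+s\delta^2)$, which proves the upper bound.

For the lower bound take $\delta=1$ and $\varepsilon^2=s$. If $k<\Lambda$, then $R^{1/k}\ge R^{1/(\Lambda-1)}>\Lambda-1$. Hence $k+R^{1/k}\ge\Lambda$ for every $k\ge1$. Also $\Lambda\le p$, because $R\le p$. So $\Psi\ge s\Lambda$, while $r\varepsilon^2+s\delta^2\le2rs$. ∎

### B.4 Proof of Theorem 2.7

Let $|x|$ denote Hamming weight, and index the rows and columns by the $p$ vectors of even weight in $\mathbb F_2^n$. The orthogonal complement of this subspace is $\{0,\mathbf 1\}$, and $\mathbf 1$ has odd weight. Therefore
$$H_{xy}=(-1)^{|x+y|/2}=(-1)^{|x|/2}(-1)^{|y|/2}(-1)^{x\cdot y}$$
has orthogonal rows, and $\|H\|=\sqrt p$.

There are at most $n/4+1$ even integers $m$ in $(n/4,3n/4)$. Choose a polynomial $q$ of degree at most $n/4$ with $q(m)=(-1)^{m/2}$ at all of them, and set $L_{xy}=q(|x+y|)$. Since $|x+y|=\frac12\sum_j(1-(-1)^{x_j+y_j})$, we can expand
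$$L_{xy}=\sum_{|z|\le n/4}c_z(-1)^{z\cdot x}(-1)^{z\cdot y}.$$
The $r$ sign vectors $x\mapsto(-1)^{z\cdot x}$ are orthogonal, because no two of these $z$ sum to $\mathbf 1$. Their span has leverage $r/p$ and contains the row and column spaces of $L$.

The matrix $H-L$ vanishes unless $|x+y|\le n/4$ or $|x+y|\ge3n/4$. Adding $\mathbf 1$ maps the even-weight vectors of weight at least $3n/4$ bijectively to the odd-weight vectors of weight at most $n/4$. So each row of $H-L$ has at most $r$ nonzero entries, and $\pm H\in\mathcal M$.

The observation $Y=0$ is consistent with both $H$ and $-H$, which gives $\mathcal E\ge p^2$. The estimator $f(Y)=Y$ gives the reverse inequality. Finally, $r\le2^{\beta n}=(2p)^\beta$, where $\beta=0.8112\ldots$ is the binary entropy of $1/4$. Hence
$$\Pi\ge\frac{p^2}{2pr}\ge\frac{r^{1/\beta-1}}4\ge\frac{r^{0.23}}4.\qquad∎$$

## C Proof of Theorem 3.1

We use two published concentration bounds.

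1. If $n\ge C\tau_*p\log^2n$, then $\|\widetilde F-F^\star\|\le C\sqrt{\pi_{\max}\tau_*\log^2n/n}$ with probability at least $1-1/n$, where $\pi_{\max}=\max_i\pi_i$ (Zhang and Wang, 2020, Lemma 7).

2. Consider a stationary ergodic chain with mixing time $\tau\le n$, and a $[0,1]$-valued function with stationary mean $m$. Its average over $n$ steps differs from $m$ by at least $t$ with probability at most $2\exp\{-cnt^2/(\tau(m+t))\}$. This is the Bernstein inequality of Paulin (2015), combined with the lower bound $1/(2\tau)$ on the pseudo-spectral gap proved there.

Here $\pi_{\max}\le\alpha/p$. The chain of consecutive pairs has mixing time at most $\tau_*+1$. Apply the second bound to the indicator of each pair, with $m\le\alpha/p^2$ and $t=\sqrt{\alpha x}/p+x$, so that $t^2/(m+t)\ge x/2$. For large $C_0$, a union bound over the $p^2\le n^2$ entries shows that $F^\star$ satisfies (3) with probability at least $1-2/n$.

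On this event, $\Delta=\widehat F-F^\star$ belongs to $\mathcal D$ and satisfies
$$\|\Delta\|\le2\sqrt{\alpha x/p},\qquad\|\Delta\|_{\max}\le\min\Big\{\frac\alpha{p^2},\ \frac{2\sqrt{\alpha x}}p+2x\Big\}\le\frac{4\sqrt{\alpha x}}p.$$
The last step uses $\min\{\alpha/p^2,2x\}\le\sqrt{2\alpha x}/p$. Now apply (4) with $\Xi=\Delta$, noting that $R=s$. ∎

## D Key decomposition lemma

### D.1 Proof sketch

Each row of $\Delta$ agrees with a vector in the row space of $L$, except on a few coordinates that vary from row to row. Deleting those coordinates controls the norm but destroys the low rank. Lemma D.1 provides a single set whose deletion works for all rows with at most $d$ exceptional coordinates. Lemma D.2 applies it to $k$ classes of rows with comparable numbers of exceptions.

**Lemma D.1.** *Let $V\subset\mathbb R^m$ be a subspace of dimension at most $r$, and let $d\ge1$ be an integer. There is a set $J$ of at most $4rd$ coordinates such that*
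$$\|v_{J^c}\|\le\|v_{T^c}\|\qquad\text{for all }v\in V\text{ and all }|T|\le d.$$

**Lemma D.2.** *Let $X=Z+S$ be a matrix of any shape, with $\operatorname{rank}Z\le r$. Suppose that $S$ has at most $q$ nonzero columns, and that its row $i$ has at most $d_i$ nonzero entries, where $d_i\ge b\ge1$ are real numbers. For an integer $k\ge1$ put $M=\max\{1,q/(rb)\}^{1/k}$. Then $X=A+B$ with*
$$\operatorname{rank}A\le kr,\qquad\|A\|_F\le\|X\|_F,\qquad\|B\|_0\le\|S\|_0+4rM\sum_id_i.$$

### D.2 Proof of Lemma D.1

We first show that every coordinate set $F$ has a subset $K$ with $|K|\le2r$ and
$$v_j^2\le\|v_K\|^2\qquad(v\in V,\ j\in F). \tag{8}$$
This is clear if $|F|\le2r$ or if $V$ vanishes on $F$. Otherwise let $r'\le r$ be the dimension of the restriction of $V$ to $F$. Write the vectors of this restriction as $(\langle u_j,x\rangle)_{j\in F}$, where the $u_j$ span $\mathbb R^{r'}$.

Put $\Gamma_K=\sum_{i\in K}u_iu_i^\top$, and choose $K\subset F$ of size $2r$ maximizing $\det\Gamma_K$. The maximum is positive. For $j\in F\setminus K$ and $K'=K\cup\{j\}$, the Cauchy–Binet formula gives
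$$(2r+1-r')\det\Gamma_{K'}=\sum_{i\in K'}\det\Gamma_{K'\setminus\{i\}}\le(2r+1)\det\Gamma_K.$$
Since $\det\Gamma_{K'}=(1+u_j^\top\Gamma_K^{-1}u_j)\det\Gamma_K$, we obtain
$$u_j^\top\Gamma_K^{-1}u_j\le \frac{r'}{2r+1-r'}\le1.$$
Cauchy–Schwarz now gives $\langle u_j,x\rangle^2\le x^\top\Gamma_Kx$, which is (8).

Apply this $2d$ times, each time to the coordinates not yet chosen. This produces disjoint, possibly empty, sets $K_1,\dots,K_{2d}$. Let $J$ be their union. If $j\notin J$, then (8) holds for every $K_a$. At least $d$ of these sets avoid $T$, so $d\,v_j^2\le\|v_{J\setminus T}\|^2$. Summing over $j\in T\setminus J$ gives
$$\|v_{T\setminus J}\|^2\le\|v_{J\setminus T}\|^2.$$
Adding $\|v_{(J\cup T)^c}\|^2$ to both sides proves the lemma. ∎

### D.3 Proofs of Lemmas D.2 and 2.3

*Proof of Lemma D.2.* For $1\le a<k$, let class $a$ consist of the rows with $bM^{a-1}\le d_i<bM^a$. Let $J_a$ be the set given by Lemma D.1 for the row space of $Z$ and $d=\lfloor bM^a\rfloor$.

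Class $k$ consists of the remaining rows, which satisfy $d_i\ge bM^{k-1}$. Let $J_k$ be the set of nonzero columns of $S$, so that $|J_k|\le q\le rbM^k$. In every class we then have $|J_a|\le4rMd_i$ for each of its rows $i$.

For a row $i$ in class $a$, obtain $A_i$ from $Z_i$ by setting the coordinates in $J_a$ to zero. Each class contributes rank at most $r$. Let $T_i$ be the support of $S_i$. Then
$$\|A_i\|\le\|(Z_i)_{T_i^c}\|=\|(X_i)_{T_i^c}\|\le\|X_i\|.$$
The first inequality is Lemma D.1 when $a<k$, and follows from $T_i\subset J_k$ when $a=k$. Finally, $B_i=X_i-A_i$ is supported on $T_i\cup J_a$. Summing over the rows proves the lemma. ∎

*Proof of Lemma 2.3.* If $s\le p$, put the rows on which $S$ vanishes into $A$ unchanged. They contribute rank at most $r$. Apply Lemma D.2 to the other rows, with $b=1$, $q=s$ and $d_i=\|S_i\|_0$.

If $s>p$, apply Lemma D.2 to all rows, with $b=s/p$, $q=p$ and $d_i=\max\{b,\|S_i\|_0\}$.

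In both cases $M=Q^{1/k}$ and $\sum_id_i\le2s$. Hence $\|B\|_0\le s+8rsM\le9rsQ^{1/k}$. ∎

### D.4 Proof of Lemma 2.4

Upper bounds on rank and sparsity are closed conditions, and $A$ is bounded in terms of $\Delta$. By compactness it therefore suffices to treat
$$\Delta=Z+S,\qquad Z=L_1-L_2,\qquad\|S\|_0\le2s,$$
where $L_1,L_2$ satisfy the rank and leverage constraints.

*Case 1: $\nu^2s>1/64$.* We have $s\le64(\nu s)^2$, $p^2/s\le64(\nu p)^2$ and $p^2/s\le(p^2/s)^2$. Thus $\min\{s,p^2/s\}\le64R^2$. Lemma 2.3 with parameters $(2r,2s,2k)$ gives rank at most $2r(2k+1)\le6kr$, and sparsity at most $36rs(64R^2)^{1/(2k)}\le288rsR^{1/k}$.

*Case 2: $\nu^2s\le1/64$.* Here $p^2/s\ge64(\nu p)^2\ge\nu p$, so $R\ge\nu\min\{s,p\}$. Put $b=1/(8\nu)\ge1$. Call a row or column *light* if it contains at most $b$ nonzero entries of $S$. Let $I$ and $J$ be the sets of light rows and light columns. Then
$$|I^c|,\ |J^c|\le2s/b\le1/(4\nu).$$
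We treat the blocks $I\times J$, $I^c\times\{1,\dots,p\}$ and $I\times J^c$ separately.

Every $u$ in the column space of $L_1$ satisfies $\|u_I\|^2\ge\frac34\|u\|^2$. The restriction of that space to $I$ therefore has leverage at most $2\nu$. The same holds for the row space of $L_2$ restricted to $J$. Let $P_1,P_2$ be the orthogonal projections onto these restricted spaces, and put $Z'=Z_{I\times J}$. Since $(\mathrm{Id}-P_1)Z'(\mathrm{Id}-P_2)=0$, we have the orthogonal decomposition
$$Z'=Z_1+Z_2,\qquad Z_1=P_1Z',\qquad Z_2=(\mathrm{Id}-P_1)Z'P_2.$$

Let $\Omega$ be the support of $S$ in $I\times J$. It has at most $b$ elements in each row and column. Applying the leverage bound to the columns of $Z_1$ and the rows of $Z_2$ gives
$$\|Z'_\Omega\|_F\le\sqrt{2\nu b}\,\big(\|Z_1\|_F+\|Z_2\|_F\big)\le\|Z'\|_F/\sqrt2.$$
Off $\Omega$, the matrices $Z'$ and $\Delta_{I\times J}$ agree. Hence $\|Z'\|_F^2\le2\|\Delta_{I\times J}\|_F^2$. On this block we take $A=Z'$ and $B=S_{I\times J}$.

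Apply Lemma D.2 to the second block and to the transpose of the third. Use rank $2r$, the threshold $b$, and $q=\min\{2s,p\}$. For $d_i$ use the number of nonzero entries in the corresponding full row or full column of $S$. In each application $\sum_id_i\le2s$ and $M\le(8R)^{1/k}\le8R^{1/k}$.

Assembling the three disjoint blocks gives
$$\operatorname{rank}A\le2r+4kr,\qquad\|B\|_0\le2s+256\,rsR^{1/k},\qquad\|A\|_F^2\le2\|\Delta\|_F^2.$$

Finally, if $\nu s\le1/16$, then Case 2 applies and $2s\le b$. All rows and columns are light, so $A=Z$ and $B=S$. ∎

### D.5 Optimality of Lemma 2.3

By compactness, Lemma 2.3 also applies to limits. So every matrix in $\overline{\mathcal M}(r,s,1)$ can be brought to rank at most $(k+1)r$ by changing at most $9rsQ^{1/k}$ entries. The next result shows that even this consequence is sharp, up to a factor $O(k^2)$. In particular, replacing the norm bound in Lemma 2.3 by $\|A\|_F\le C\|\Delta\|_F$, for any finite $C$, would not improve the exponents.

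**Proposition D.3.** *Let $r,k\ge1$ and $M\ge\max\{r,2\}$ be integers. Put $s=3(k+1)rM^k$ and let $p\ge\max\{s,2rM^{k+1}\}$, so that $Q=s/r$. There is $\Delta\in\overline{\mathcal M}(r,s,1)$ such that*
$$\operatorname{rank}(\Delta-B)\le(k+1)r\quad\Longrightarrow\quad\|B\|_0\ge\frac{rsQ^{1/k}}{72(k+1)(k+2)}.$$

*Proof.* Choose an invertible $r\times r$ matrix $G$ such that
$$\operatorname{rank}(G-E)\ge r-\sqrt{\|E\|_0}\quad\text{for every }E. \tag{9}$$
Almost every $G$ has this property, because the matrices of rank at most $r-j$ have codimension $j^2$ (Valiant, 1977).

For $0\le i,j\le k+1$, let block $(i,j)$ of $L_t$ be
$$t^{j-i}\,G^{\,i-j+1}\otimes\mathbf 1_{M^i\times M^{k+1-j}}=\big(t^{-i}G^i\otimes\mathbf 1_{M^i\times1}\big)\big(t^jG^{1-j}\otimes\mathbf 1_{1\times M^{k+1-j}}\big).$$
Pad with zeros to size $p\times p$. The factorization shows that $L_t$ has rank $r$.

Block $(i,i+1)$ involves $G^0=\mathrm{Id}$, so it has only $rM^k$ nonzero entries. The blocks to its right have at most $2r^2M^{k-1}\le2rM^k$ entries in total. Thus at most $s$ nonzero entries lie above the block diagonal. Delete them and let $t\to\infty$. The limit $\Delta\in\overline{\mathcal M}(r,s,1)$ is block diagonal, with $k+2$ blocks of the form $G\otimes\mathbf 1$.

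Suppose that $\operatorname{rank}(\Delta-B)\le(k+1)r$, and put $\theta=\|B\|_0/M^{k+1}$. Row block $i$ consists of $M^i$ copies of a group of $r$ rows, and column block $j$ consists of $M^{k+1-j}$ copies of a group of $r$ columns. Keep one copy from each block, independently and uniformly at random. An entry in block $(i,j)$ is kept with probability $M^{-(k+1)-(i-j)}$.

Let $N_0$ count the kept nonzero entries of $B$ in the diagonal blocks, and let $N_1$ count those below the diagonal blocks. Then $\mathbb E(N_0+MN_1)\le\theta$. Fix an outcome with $N_0+rN_1\le\theta$.

In the kept submatrix of $\Delta-B$, removing the $N_1$ lower entries changes the rank by at most $N_1$. What remains is block triangular, so its rank is at least the sum of the ranks of its diagonal blocks. By (9) and Cauchy–Schwarz,
$$(k+1)r\ge(k+2)r-\sqrt{(k+2)N_0}-N_1.$$
Therefore $r\le\sqrt{(k+2)\theta}+\theta/r$, which forces $\theta\ge r^2/(4(k+2))$. Since $(3(k+1))^{1/k}\le6$, we have $rsQ^{1/k}\le18(k+1)r^2M^{k+1}$. Combining the last two inequalities proves the claim. ∎
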